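\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A short regret proof for dynamic pricing\\ under a contextual MNL demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit multi-product pricing under an unknown multinomial logit (MNL) demand with adversarial features. Goyal and Perivier showed that a Hessian-based online Newton method with random price shocks has regret $O(d\sqrt{T}\log T)$. We give a short, self-contained proof of this theorem, for the same policy and the same tuning. The key step expresses the effect of a Newton update through the log-ratios of the estimated and true choice probabilities, where it reduces to the inequality $e^s\ge 1+s$. The proof needs no self-concordance, no concentration inequality, no bound on the cumulative log loss and no Lipschitz estimate for the optimal prices.
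\end{abstract}

\section{Introduction}

This paper concerns a seller who must price several substitutable products while learning their demand from purchases. Our aim is an elementary proof of the main result of \citet{GP}, their Theorem~1. Their second result, on assortment selection, is a separate statement that we do not treat.

\medskip
\noindent\textbf{Problem formulation.}
In each of $T$ periods, an adversary presents at most $K$ products, each described by a vector in $\R^d$. The base utility and the price sensitivity of a product are unknown linear functions of this vector. The seller posts prices and sees one choice drawn from the MNL model. Regret is the expected revenue lost by not knowing the two functions.

\medskip
\noindent\textbf{Literature review.}
\citet{JNS} studied this model with i.i.d.\ features. \citet{GP} allowed adversarial features by combining random price shocks, as in \citet{NSW}, with a variant of the Online Newton Step (ONS) of \citet{HAK}. Their proof bounds the cumulative log loss from both sides. The upper bound integrates a Hessian comparison for self-concordant-like functions, and the lower bound applies Freedman's inequality with a peeling argument. Two lemmas of \citet{JNS}, on the curvature of the revenue and the sensitivity of the optimal prices, then turn estimation error into regret. We know of no other proof of their theorem.

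The closest later analysis is that of \citet{XW}, who obtain regret $O(\sqrt{dT\log T})$ for a single product. They argue entirely in expectation and exploit the variance of the shock one period at a time, and we follow them on both points. Their estimator is the classical ONS, tuned with the exp-concavity constant, and they invoke its regret theorem. That theorem does not cover the update of \citet{GP}, which accumulates Hessians and whose tuning avoids this constant. \citet{ECR} and \citet{ZHSBZ} treat joint assortment and pricing with other policies, based on confidence regions. \citet{LO} derive confidence bounds for a related online MNL estimator from self-concordance and Ville's inequality.

Tracking the weighted error of a Newton-type recursion is a standard method in recursive estimation; see \citet{ZZG} for binary observations. For binary logistic regression, \citet{VW} compare the mean gradient with the Hessian at the current estimate, as we do. Their comparison loses a factor exponential in the utility error, so they treat periods of large error separately, under extra assumptions on the features.

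\subsection{Our contributions}

We prove the theorem from two short lemmas, using only textbook calculus, linear algebra and conditional expectation.

\medskip
\noindent\textbf{Estimation.}
We compare the mean gradient, the Hessian and the utility errors with a single quantity, the second moment of the log-likelihood ratio. Each comparison takes one line. Together they replace the self-concordance theory, both log-loss bounds and the martingale argument. Comparing a divergence with this second moment is a classical device in statistics, and the scalar inequality we use appears within the self-concordance arguments of \citet{FACF} and \citet{GP}. Our observation is that applying it to each choice outcome already controls the Newton step.

\medskip
\noindent\textbf{Revenue.}
We treat the revenue loss as one function of the parameters and the prices together. In the spirit of the envelope theorem, a single Taylor expansion at a minimum then replaces both lemmas of \citet{JNS}.

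\medskip
\noindent\textbf{Notations.}
We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, $\|z\|_H^2=z^\top Hz$, and $\preceq$ for the positive semidefinite order. For $H\succ0$ and a closed convex set $B$, $\Pi_B^H(y)$ is the point of $B$ nearest to $y$ in $\|\cdot\|_H$. Recall that $\|\Pi_B^H(y)-z\|_H\le\|y-z\|_H$ for all $z\in B$.

\section{Multi-product dynamic pricing}

\subsection{Model setting and preliminaries}

The unknown parameter is $\gamma^*=(\theta^*,\alpha^*)\in\R^{2d}$. Period $t$ runs as follows.
\begin{enumerate}
\item The adversary, who may use the whole past, reveals a matrix $X_t$ with rows $x_{t,1},\dots,x_{t,k_t}\in\R^d$.
\item The seller posts prices $p_t\in\R^{k_t}$. We set $\tx_{t,j}=(x_{t,j},-p_{t,j}x_{t,j})$ for $j\in[k_t]$, and $\tx_{t,0}=0$ for the no-purchase option.
\item The customer picks $J_t\in\{0,\dots,k_t\}$. Given everything so far, $J_t=j$ with probability $q_{t,j}(\gamma^*)$, where
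\[
q_{t,j}(\gamma)=\frac{\exp(\tx_{t,j}^\top\gamma)}{\sum_{i=0}^{k_t}\exp(\tx_{t,i}^\top\gamma)}.
\]
\end{enumerate}
Let $\F_t$ be the $\sigma$-field generated by the first $t-1$ periods and $X_t$. The assumptions are those of \citet{GP}.

\begin{assumption}\label{ass}
There are known constants $W,L>0$ and $K$ such that $\|\gamma^*\|\le W$ and, for all $t$ and $j\in[k_t]$, we have $1\le k_t\le K$, $\|x_{t,j}\|\le1$ and $x_{t,j}^\top\alpha^*\ge L$.
\end{assumption}

In particular $L\le W$. We will use the constants
\[
P=\frac{1+K\max(W,1)}{L}+\frac1W,\qquad M=W(1+P).
\]

\noindent\textbf{Benchmark.}
With base utilities $a\in\R^k$ and sensitivities $b\in(0,\infty)^k$, prices $p\in\R^k$ earn the expected revenue
\[
r(a,b,p)=\frac{\sum_{j=1}^k p_je^{a_j-b_jp_j}}{1+\sum_{j=1}^k e^{a_j-b_jp_j}}.
\]
The regret is
\[
R(T)=\E\sum_{t=1}^T\Big[\max_p r(X_t\theta^*,X_t\alpha^*,p)-r(X_t\theta^*,X_t\alpha^*,p_t)\Big].
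\]
Define the number $v=v(a,b)$ and the myopic prices $g(a,b)$ by
\begin{equation}\label{eq:g}
v=\sum_{j=1}^k\frac{1}{b_j}e^{a_j-1-b_jv},\qquad g_j(a,b)=v+\frac1{b_j}.
\end{equation}
This is the known formula for the optimal prices \citep[Proposition~3.1]{JNS}. It is reproved in Lemma~\ref{lem:revenue}.

\subsection{Dynamic pricing policy}

The policy of \citet{GP} uses the log loss $\ell_t(\gamma)=-\log q_{t,J_t}(\gamma)$, the closed convex sets
\[
B_t=\{(\theta,\alpha):\|(\theta,\alpha)\|\le W,\ x_{t,j}^\top\alpha\ge L\text{ for all }j\in[k_t]\},
\]
all of which contain $\gamma^*$, and the tuning
\[
\mu=\frac1{2(1+(1+P)\sqrt{6K}\,W)},\qquad
\delta_t=\frac1{Wt^{1/4}},\qquad
\lambda_1=1,\quad\lambda_t=d\log t\ \ (t\ge2).
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} \citep{GP}. Start from any $\gamma_1\in B_1$, and write $\gamma_t=(\theta_t,\alpha_t)$. For $t=1,2,\dots$:
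\begin{enumerate}
\item Draw independent shocks $\Delta p_{t,j}$, $j\in[k_t]$, uniformly from $\{-\delta_t,\delta_t\}$.
\item Post $p_t=g(X_t\theta_t,X_t\alpha_t)+\Delta p_t$ and observe $J_t$.
\item Let $H_t=\lambda_tI+\sum_{s=1}^t\nabla^2\ell_s(\gamma_s)$. Once $X_{t+1}$ is revealed, set
\[
\gamma_{t+1}=\Pi_{B_{t+1}}^{H_t}\big(\gamma_t-\mu^{-1}H_t^{-1}\nabla\ell_t(\gamma_t)\big).
\]
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Goyal and Perivier]\label{thm}
Under Assumption~\ref{ass}, Algorithm~1 satisfies
\[
R(T)\le C\,d\sqrt T\log T\qquad\text{for all }T\ge2,
\]
where $C$ depends only on $W,L,K$.
\end{theorem}

The same proof shows that larger shocks give a better rate.

\begin{corollary}\label{cor}
With $\delta_t=W^{-1}\min\{1,(d(1+\log t)/t)^{1/4}\}$, Algorithm~1 satisfies $R(T)\le C'\sqrt{dT\log T}$ for all $T\ge2$, where $C'$ depends only on $W,L,K$.
\end{corollary}

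This choice of shocks is a horizon-free version of that of \citet{XW}, and it carries their rate over to several products. Up to logarithms, \citet{ZHSBZ} reach the same order in $d$ and $T$ with a different policy.

\begin{remark}
The proof uses the formula for $\mu$ only through
\begin{equation}\label{eq:mu}
1/\mu\ge1+3M,
\end{equation}
which holds because $1/\mu=2+2\sqrt{6K}\,M$. Our $P$ is the price bound $p_{\max}$ in the appendix of \citet{GP}. Their main text has $1/K$ in place of its last term $1/W$. That reading is covered too: it gives $1/\mu\ge2+4(M-1)$, which implies \eqref{eq:mu} since $M\ge 2W/L+1\ge3$.
\end{remark}

\subsection{High level ideas and sketch of the proof}

The complete proofs are in Appendix~\ref{app}. The first lemma says that the revenue loss is quadratic in the parameter errors and the shocks. Let $Q_k=[-W,W]^k\times[L,W]^k$.

\begin{lemma}\label{lem:revenue}
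There is $C_1$, depending only on $W,L,K$, such that for all $k\in[K]$, all $(a,b),(a',b')\in Q_k$ and all $p\in[0,P]^k$:
\begin{enumerate}
\item[(i)] $g(a,b)$ maximizes $r(a,b,\cdot)$, the maximum is $v(a,b)$, and $1/W\le g_j(a,b)\le P-1/W$ for all $j$;
\item[(ii)] $v(a,b)-r(a,b,p)\le C_1\big(\|a-a'\|^2+\|b-b'\|^2+\|p-g(a',b')\|^2\big)$.
\end{enumerate}
\end{lemma}

Part (ii) holds because the loss $v-r$ is smooth, nonnegative, and zero at $(a',b',g(a',b'))$. The second lemma bounds the utility errors at the posted prices,
\[
u_{t,j}=\tx_{t,j}^\top(\gamma_t-\gamma^*).
\]

\begin{lemma}\label{lem:estimation}
There is $C_2$, depending only on $W,L,K$, such that for any non-anticipating prices in $[0,P]$, the estimates defined by step~3 of Algorithm~1 satisfy
\[
\E\sum_{t=1}^T\sum_{j=1}^{k_t}u_{t,j}^2\le C_2\,d\log T\qquad\text{for all }T\ge2.
\]
\end{lemma}

To prove it, we follow the weighted error $\|\gamma_{t+1}-\gamma^*\|_{H_t}^2$. Let $q$ and $q^*$ be the estimated and true choice probabilities in period $t$, and let $w_j=\log(q_j/q_j^*)$. Up to an additive constant, $w_j$ is the utility error $u_{t,j}$. Hence the new Hessian raises the weighted error by at most $\sum_jq_jw_j^2$. The first-order term of the Newton step lowers it, on average, by $(2/\mu)\sum_jq_jw_j(1-e^{-w_j})$. By \eqref{eq:mu}, the second sum dominates the first term by term. The remaining terms telescope to $O(d\log T)$.

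The shocks link the two lemmas. An error in the price sensitivity cannot cancel an error in the base utility at both of two prices $2\delta_t$ apart. Separating the two errors costs a factor $\delta_t^{-2}$, and the shock itself costs $O(\delta_t^2)$ in revenue. The regret is therefore $O(\delta_T^{-2}d\log T+\sum_t\delta_t^2)$.

\section{Conclusion}

The pricing guarantee of \citet{GP} follows from one Taylor expansion and one recursion taken in expectation. As in their proof, the constant involves the inverse of the smallest choice probability, which can be exponentially large in $M$. It would be interesting to know whether an equally short argument can avoid this dependence.

\begin{thebibliography}{99}

\bibitem[de Vilmarest and Wintenberger(2019)]{VW}
J. de Vilmarest and O. Wintenberger. Logarithmic regret for parameter-free online logistic regression. arXiv:1902.09803, 2019.

\bibitem[Erginbas et~al.(2025)]{ECR}
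Y. E. Erginbas, T. A. Courtade and K. Ramchandran. Online assortment and price optimization under contextual choice models. \emph{AISTATS}, 2025. arXiv:2503.11819.

\bibitem[Faury et~al.(2020)]{FACF}
L. Faury, M. Abeille, C. Calauz\`enes and O. Fercoq. Improved optimistic algorithms for logistic bandits. \emph{ICML}, 2020.

\bibitem[Goyal and Perivier(2021)]{GP}
V. Goyal and N. Perivier. Dynamic pricing and assortment under a contextual MNL demand. arXiv:2110.10018, 2021. Also in \emph{NeurIPS}, 2022.

\bibitem[Hazan et~al.(2007)]{HAK}
E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Javanmard et~al.(2020)]{JNS}
A. Javanmard, H. Nazerzadeh and S. Shao. Multi-product dynamic pricing in high-dimensions with heterogeneous price sensitivity. \emph{IEEE ISIT}, 2020.

\bibitem[Lee and Oh(2025)]{LO}
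J. Lee and M. Oh. Improved online confidence bounds for multinomial logistic bandits. \emph{ICML}, 2025. arXiv:2502.10020.

\bibitem[Nambiar et~al.(2019)]{NSW}
M. Nambiar, D. Simchi-Levi and H. Wang. Dynamic learning and pricing with model misspecification. \emph{Management Science}, 65(11), 2019.

\bibitem[Xu and Wang(2024)]{XW}
J. Xu and Y.-X. Wang. Pricing with contextual elasticity and heteroscedastic valuation. \emph{ICML}, 2024. arXiv:2312.15999.

\bibitem[Zhang et~al.(2021)]{ZZG}
L. Zhang, Y. Zhao and L. Guo. Identification and adaptation with binary-valued observations under non-persistent excitation condition. arXiv:2107.03588, 2021.

\bibitem[Zhang et~al.(2026)]{ZHSBZ}
Y. Zhang, Y. Han, H. Shan, J. Blanchet and Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.

\end{thebibliography}

\appendix
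\section{Dynamic pricing technical proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm}}

We allow any deterministic nonincreasing shock sizes $\delta_t\in(0,1/W]$. Since $\gamma_t,\gamma^*\in B_t$, both $(X_t\theta_t,X_t\alpha_t)$ and $(X_t\theta^*,X_t\alpha^*)$ lie in $Q_{k_t}$. By Lemma~\ref{lem:revenue}(i), all posted prices lie in $[0,P]$.

Fix $t$ and $j\in[k_t]$. The quantities $\xi=x_{t,j}^\top(\theta_t-\theta^*)$, $\zeta=x_{t,j}^\top(\alpha_t-\alpha^*)$ and $\hat p=g_j(X_t\theta_t,X_t\alpha_t)$ are $\F_t$-measurable, and $u_{t,j}=\xi-\zeta\hat p-\zeta\Delta p_{t,j}$. Hence $\E[u_{t,j}^2\mid\F_t]=(\xi-\zeta\hat p)^2+\delta_t^2\zeta^2$. As $\hat p$ and $\delta_t$ lie in $[0,P]$,
\[
\xi^2+\zeta^2\le2(\xi-\zeta\hat p)^2+(2P^2+1)\zeta^2
\le\frac{2P^2+1}{\delta_t^2}\,\E[u_{t,j}^2\mid\F_t].
\]
Apply Lemma~\ref{lem:revenue}(ii) with $(a,b)=(X_t\theta^*,X_t\alpha^*)$, $(a',b')=(X_t\theta_t,X_t\alpha_t)$ and $p=p_t$. The revenue lost in period $t$ is then at most
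\[
C_1\Big(\frac{2P^2+1}{\delta_t^2}\sum_{j=1}^{k_t}\E[u_{t,j}^2\mid\F_t]+K\delta_t^2\Big).
\]
Take expectations, sum over $t\le T$, and use $\delta_t\ge\delta_T$ and Lemma~\ref{lem:estimation}:
\begin{equation}\label{eq:master}
R(T)\le C_1C_2(2P^2+1)\,\frac{d\log T}{\delta_T^2}+C_1K\sum_{t=1}^T\delta_t^2.
\end{equation}
For $\delta_t=1/(Wt^{1/4})$ we have $\delta_T^{-2}=W^2\sqrt T$ and $\sum_{t\le T}\delta_t^2\le2\sqrt T/W^2$, which proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
The new $\delta_t$ are nonincreasing, so \eqref{eq:master} applies. Let $n=d(1+\log T)$. If $T\ge n$, then $\delta_T^{-2}=W^2\sqrt{T/n}$ and $\sum_{t\le T}\delta_t^2\le2\sqrt{nT}/W^2$, so $R(T)=O(\sqrt{nT})$. If $T<n$, then $R(T)\le PT\le P\sqrt{nT}$.
\end{proof}

\subsection{Proof of the main lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:revenue}]
For $a\in\R^k$ and $b\in(0,\infty)^k$, the map $v\mapsto v-\sum_jb_j^{-1}e^{a_j-1-b_jv}$ has derivative at least $1$ on $\R$. It therefore has exactly one zero $v(a,b)$. This zero is positive, and it is $C^\infty$ in $(a,b)$ by the implicit function theorem.

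(i) For any such $(a,b)$ and any $p\in\R^k$, the inequality $s\le e^{s-1}$ at $s=b_j(p_j-v)$ gives
\[
\Big(1+\sum_je^{a_j-b_jp_j}\Big)\big(v-r(a,b,p)\big)
=v-\sum_j(p_j-v)e^{a_j-b_jp_j}
\ge v-\sum_j\frac{e^{a_j-1-b_jv}}{b_j}=0,
\]
with equality at $p=g(a,b)$. On $Q_k$, \eqref{eq:g} gives $Lv\le Ke^{W-Lv}$, so $Lv\le W$ or $Lv\le K$. Thus $0<v\le K\max(W,1)/L$. Adding $1/b_j\in[1/W,1/L]$ gives the bounds on $g_j$.

(ii) The function $\Phi(a,b,p)=v(a,b)-r(a,b,p)$ is smooth and nonnegative on the open set $\R^k\times(0,\infty)^k\times\R^k$. It vanishes at $(a',b',g(a',b'))$, so its gradient vanishes there too. This point and $(a,b,p)$ both lie in the compact convex set $Q_k\times[0,P]^k$. Taylor's theorem gives (ii), with $C_1$ equal to half the largest operator norm of $\nabla^2\Phi$ on these sets, $k\in[K]$. This number depends only on $W,L,K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimation}]
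Write $\eps_t=\gamma_t-\gamma^*$, $\nabla_t=\nabla\ell_t(\gamma_t)$, $G_t=\nabla^2\ell_t(\gamma_t)$ and $V_t=\|\eps_{t+1}\|_{H_t}^2$, with $\lambda_0=0$, $H_0=0$ and $V_0=0$. Since $\gamma^*\in B_{t+1}$, the projection gives $V_t\le\|\eps_t-\mu^{-1}H_t^{-1}\nabla_t\|_{H_t}^2$. Expanding the square,
\begin{equation}\label{eq:rec}
V_t-V_{t-1}\le\Big(\eps_t^\top G_t\eps_t-\frac2\mu\nabla_t^\top\eps_t\Big)
+\frac1{\mu^2}\nabla_t^\top H_t^{-1}\nabla_t
+(\lambda_t-\lambda_{t-1})\|\eps_t\|^2.
\end{equation}
We bound the three terms in turn. Within a period, we abbreviate $q_j=q_{t,j}(\gamma_t)$, $q_j^*=q_{t,j}(\gamma^*)$ and $u_j=u_{t,j}$, and $\sum_j$ runs over $0\le j\le k_t$. Differentiating $\ell_t$ gives
\begin{equation}\label{eq:deriv}
\nabla_t=\bar x-\tx_{t,J_t},\qquad
G_t=\sum_jq_j(\tx_{t,j}-\bar x)(\tx_{t,j}-\bar x)^\top,
\qquad\text{where }\bar x=\sum_jq_j\tx_{t,j}.
\end{equation}
Since $\|\tx_{t,j}\|\le1+P$, all true and estimated utilities lie in $[-M,M]$. Hence $(k_t+1)q_j$ and $(k_t+1)q_j^*$ lie in $[e^{-2M},e^{2M}]$. In particular, $q_j\ge\rho:=e^{-2M}/(K+1)$.

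\medskip
\noindent\emph{First term.} Let
\[
w_j=\log(q_j/q_j^*),\qquad D_t=\sum_jq_jw_j^2.
\]
Then $|w_j|\le4M$, and $u_j=w_j-w_0$ by the MNL formula. A variance is unchanged by a shift, so \eqref{eq:deriv} gives
\begin{equation}\label{eq:var}
\eps_t^\top G_t\eps_t=\Var_{j\sim q}(u_j)=\Var_{j\sim q}(w_j)\le D_t.
\end{equation}
For every real $s$ we have $|1-e^{-s}|\ge1-e^{-|s|}\ge|s|/(1+|s|)$, because $e^{|s|}\ge1+|s|$. As $s$ and $1-e^{-s}$ have the same sign, $s(1-e^{-s})\ge s^2/(1+|s|)$. Using \eqref{eq:deriv}, $\sum_j(q_j-q_j^*)=0$ and $q_j^*=q_je^{-w_j}$, we obtain
\begin{equation}\label{eq:drift}
\E[\nabla_t^\top\eps_t\mid\F_t,p_t]
=\sum_j(q_j-q_j^*)u_j
=\sum_jq_j(1-e^{-w_j})w_j
\ge\frac{D_t}{1+4M}.
\end{equation}
By \eqref{eq:mu}, $2/\mu\ge\frac32(1+4M)$. So \eqref{eq:var} and \eqref{eq:drift} show that the first term of \eqref{eq:rec} has expectation at most $-\frac12\E D_t$.

\medskip
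\noindent\emph{Second term.} This is the usual log-determinant argument \citep{HAK}. Let $A_t=\frac12I+\sum_{s\le t}G_s$. For $t\ge1$ we have $A_t\preceq H_t$, since $\lambda_t\ge\log2$. Keeping only the summand $j=J_t$ in \eqref{eq:deriv} gives $\rho\nabla_t\nabla_t^\top\preceq G_t$. Therefore
\[
\rho\,\nabla_t^\top H_t^{-1}\nabla_t\le\tr(A_t^{-1}G_t)=\tr(I-A_t^{-1}A_{t-1})\le\log\frac{\det A_t}{\det A_{t-1}},
\]
where the last step applies $1-s\le-\log s$ to the eigenvalues of $A_t^{-1}A_{t-1}$, which are positive. Each $G_t$ is a $2d\times2d$ covariance matrix of vectors of norm at most $1+P$, so $G_t\preceq(1+P)^2I$. The right-hand sides thus sum over $t\le T$ to at most $2d\log(1+2(1+P)^2T)$.

\medskip
\noindent\emph{Third term.} We have $\|\eps_t\|\le2W$, and the positive increments of $\lambda_0,\dots,\lambda_T$ add up to at most $1+d\log T$.

\medskip
Now sum \eqref{eq:rec} over $t\le T$ and take expectations; for fixed $T$, all the variables are bounded. Since $V_T\ge0=V_0$,
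\[
\frac12\sum_{t=1}^T\E D_t\le\frac{2d}{\rho\mu^2}\log\big(1+2(1+P)^2T\big)+4W^2(1+d\log T).
\]
For $T\ge2$, the right-hand side is at most $d\log T$ times a constant depending only on $W,L,K$. The lemma follows, because
\[
\sum_{j=1}^{k_t}u_j^2=\sum_{j=1}^{k_t}(w_j-w_0)^2\le2K\sum_{j=0}^{k_t}w_j^2\le\frac{2K}{\rho}D_t.\qedhere
\]
\end{proof}

\end{document}
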